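\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Zcal}{\mathcal Z}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Variance reduction for spectral wavelet DPPs:\\ a short proof without localization of the projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
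We give a short proof of the theorem of Gupta, Tran and Ghosh that a spectral wavelet determinantal process with $n$ points on a closed $m$-dimensional Riemannian manifold has linear statistics of variance $O(n^{1-2s/m})$, for $s$-H\"older and $H^s$ observables with $0<s\le1$. The original argument shows that the wavelets remain localized after orthogonalization, and deduces off-diagonal decay of the projection kernel. We show that this step can be omitted. The variance is a squared Hilbert--Schmidt norm, so it can be estimated on the wavelets themselves once the least eigenvalue of their Gram matrix is bounded below. From spectral geometry we use only the leading term of the local Weyl law and finite propagation speed.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
The accuracy of a random sampling scheme is governed by the fluctuations of its linear statistics. Given a random configuration $\Sset$ of $n$ points and a real observable $f$, the linear statistic is $\Sset(f):=\sum_{x\in\Sset}f(x)$. For independent, identically distributed points its variance grows linearly in $n$. One would like to know which dependent samplers do better, by how much, and for what reason.

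Determinantal point processes (DPPs) \cite{Mac75,HKPV06} supply several examples. Sublinear variance is known for orthogonal polynomial ensembles \cite{BH20} and for DPPs built from Laplace eigenfunctions \cite{TGG26}. In $\R^m$, compactly supported orthonormal scaling functions give the rate $n^{1-2s/m}$ for observables of smoothness $s\le1$ \cite{TGBG26}. Gupta, Tran and Ghosh \cite{GTG26} obtained this rate on every closed manifold, using the spectral wavelets of \cite{GM09}. These wavelets are not orthogonal, and most of the proof in \cite{GTG26} is spent transferring their localization to the orthogonal projection onto their span. We know of no other proof of that theorem.

In this note, we prove the theorem without any off-diagonal estimate for the projection. The variance of $\Sset(f)$ measures how far multiplication by $f$ moves the range of the projection out of itself. On a localized function, multiplication by $f$ is close to multiplication by a constant, and constants preserve the range. Proposition~\ref{prop:riesz} turns this observation into an inequality that does not require orthogonality. Section~\ref{sec:manifolds} contains the statements and a comparison with earlier arguments, and Appendix~\ref{app:proofs} contains the complete proofs.

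\section{Spectral wavelet DPPs on manifolds}\label{sec:manifolds}
We keep the setting of \cite[Section 2]{GTG26}. The Riemannian manifold $(\M,g)$ is smooth, closed and connected, with dimension $m\ge1$, distance $d$, and volume measure $\mu$ normalized to have mass one. All functions are real, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$. For $0<s\le1$, the spaces $C^{0,s}(\M)$ and $H^s(\M)$ consist of the square-integrable functions for which the corresponding seminorm below is finite:
\begin{gather*}
 [f]_{C^{0,s}}:=\sup_{x\ne y}\frac{|f(x)-f(y)|}{d(x,y)^s},
 \qquad
 [f]_{H^1}^2:=\int_\M|\nabla f|^2\dd\mu,\\
 [f]_{H^s}^2:=\iint_{x\ne y}\frac{|f(x)-f(y)|^2}{d(x,y)^{m+2s}}\dd\mu(x)\dd\mu(y)
 \quad(0<s<1).
\end{gather*}

Let $(\phi_k)_{k\ge1}$ be an orthonormal basis of $L^2(\mu)$ made of eigenfunctions of $L:=-\Delta_\M$, with eigenvalues $\lambda_k\ge0$. By a \emph{filter} we mean a smooth function $u:[0,\infty)\to\R$ which, together with each of its derivatives, decays faster than every power. For $h>0$, the kernel of $u(h^2L)$ relative to $\mu$ is
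\begin{equation}\label{eq:W}
 W_{u,h}(x,y):=\sum_{k\ge1}u(h^2\lambda_k)\phi_k(x)\phi_k(y).
\end{equation}

\subsection{Spectral wavelet DPPs and variance reduction}

Let $H\subset L^2(\mu)$ have an orthonormal basis $e_1,\ldots,e_n$, and put $K(x,y):=\sum_ke_k(x)e_k(y)$. The \emph{projection DPP} of $H$ is the $n$-point process whose correlation functions relative to $\mu$ are the determinants $\det[K(x_i,x_j)]$.

\begin{definition}
Given centers $\Zcal=\{z_1,\ldots,z_I\}\subset\M$, filters $\Ucal=\{u_1,\ldots,u_J\}$ and a scale $h>0$, let $H_h$ be the span of the \emph{atoms}
\[
 \psi_{i,j}:=h^{m/2}W_{u_j,h}(\cdot,z_i),\qquad 1\le i\le I,\quad 1\le j\le J.
\]
The \emph{spectral wavelet DPP} $\Sset_h$ is the projection DPP of $H_h$. We write $K_h$ for its kernel and $n_h:=\dim H_h$ for its number of points.
\end{definition}

\begin{definition}[Separated centers]
We call $\Zcal$ \emph{$r$-separated} if distinct centers are more than $r$ apart, and \emph{maximally $r$-separated} if, in addition, no point can be added without destroying this property.
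\end{definition}

The result to be proved is the main theorem of \cite{GTG26}.

\begin{theorem}[{Variance reduction, \cite[Theorem 2.1]{GTG26}}]\label{thm:main}
Let $\Ucal$ be a finite family of filters, not all zero. There are constants $a_0\ge1$ and $h_1,c,C>0$, depending only on $(\M,g)$ and $\Ucal$, for which the following holds. Let $a\ge a_0$, let $0<h\le h_0:=\min\{h_1,1/a\}$, and let $\Zcal$ be maximally $ah$-separated. Then
\[
 c(ah)^{-m}\le n_h\le C(ah)^{-m},
\]
and for all $0<s\le1$,
\[
 \var[\Sset_h(f)]\le Ca^{m-2s}\,n_h^{1-2s/m}
 \begin{cases}
 [f]_{C^{0,s}}^2,&f\in C^{0,s}(\M),\\
 [f]_{H^s}^2,&f\in H^s(\M).
 \end{cases}
\]
\end{theorem}

This is the statement of \cite{GTG26}, with the dependence on $a$ and $s$ written out.

\subsection{A variance bound for non-orthogonal bases}

The proof rests on the following inequality, which involves no geometry.

\begin{proposition}\label{prop:riesz}
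Let $\psi_1,\ldots,\psi_n$ be bounded measurable functions whose Gram matrix $G$ in $L^2(\mu)$ satisfies $G\succeq\gamma\Id$ for some $\gamma>0$, and let $\Sset$ be the projection DPP of their span. Then, for every $f\in L^2(\mu)$,
\begin{equation}\label{eq:riesz}
 \var[\Sset(f)]\le\frac1\gamma\sum_{\alpha=1}^n\ \inf_{c\in\R}\|(f-c)\psi_\alpha\|_2^2.
\end{equation}
\end{proposition}

The exponent in Theorem~\ref{thm:main} can be read off from \eqref{eq:riesz}. Well-separated atoms are nearly orthogonal, so $\gamma$ is of order one. There are about $h^{-m}$ of them, and each is concentrated on a ball of radius about $h$, where an $s$-H\"older function is constant up to $O(h^s)$. The sum is therefore $O(h^{2s-m})$. To cover Sobolev functions in the same computation, we take $c=f(y)$ and average over $y$ near the center of the atom.

\begin{remark}[Comparison with the original proof]
The proof in \cite[Appendix A]{GTG26} introduces a submultiplicative weighted norm on block matrices and expands $G^{-1/2}$ as a power series in that norm. It then proves decay of the orthogonalized atoms, sums their products to bound $K_h(x,y)$, and integrates that bound. Proposition~\ref{prop:riesz} takes the place of this chain, and the only fact about $G$ that it needs follows from Gershgorin's theorem. We also do without local packing counts, dyadic decompositions, Poincar\'e inequalities and the remainder in Weyl's law. In exchange, we do not obtain the pointwise decay of $K_h$, which is not part of the theorem. The separate results of \cite{GTG26} on quadrature and on graphs are not treated here.
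\end{remark}

\begin{remark}[Origin of the ingredients]
The Hilbert--Schmidt form of the variance is standard, as is the fact that a Hilbert--Schmidt norm can be estimated in a Riesz basis (see, e.g., \cite[Section 2]{DM10}). For orthonormal $\psi_\alpha$ and a coordinate function $f$, \eqref{eq:riesz} corresponds to the observation of Marzari and Vanderbilt \cite{MV97} that the spread of a Wannier basis dominates its gauge-invariant part. The bound \eqref{eq:decay} below is in \cite[Lemma 4.1 and Remark 4.2]{GM09}; we prove it by the wave equation method of \cite{CGT82}. The geodesic flow argument for $H^1$ is that of \cite[Lemma 3.3]{BIK14}. From \cite{GTG26} we retain the normalization of the filters through Weyl's law, the diagonal dominance of $G$, and the pointwise comparison used for $H^s$ with $s<1$. Averaging over $y$ is akin to the random evaluation points in their Sobolev quadrature rule. What is new is the use of \eqref{eq:riesz} to avoid the projection kernel.
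\end{remark}

\section*{AI statement}
This note, including its proofs, was written by an AI model.

\appendix

\section{Proofs from Section \ref{sec:manifolds}}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:riesz}}

Let $H$ be the span of the $\psi_\alpha$ and $\Pi$ the orthogonal projection onto $H$. Define a linear map $T:H\to L^2(\mu)$ by $T\psi:=(\Id-\Pi)(f\psi)$. The first two correlation functions of $\Sset$ are the bounded functions $K(x,x)$ and $K(x,x)K(y,y)-K(x,y)^2$. Hence, for any orthonormal basis $(e_k)$ of $H$,
\begin{align*}
 \var[\Sset(f)]
 &=\int f(x)^2K(x,x)\dd\mu(x)-\iint f(x)f(y)K(x,y)^2\dd\mu(x)\dd\mu(y)\\
 &=\sum_k\Bigl(\|fe_k\|_2^2-\sum_\ell\langle fe_k,e_\ell\rangle^2\Bigr)
 =\sum_k\|Te_k\|_2^2.
\end{align*}
Let $O$ be an orthogonal matrix whose columns are eigenvectors of $G$, with eigenvalues $\gamma_k\ge\gamma$. The functions $e_k:=\gamma_k^{-1/2}\sum_\alpha O_{\alpha k}\psi_\alpha$ form an orthonormal basis of $H$, so
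\[
 \var[\Sset(f)]\le\frac1\gamma\sum_k\Bigl\|\sum_\alpha O_{\alpha k}T\psi_\alpha\Bigr\|_2^2
 =\frac1\gamma\sum_\alpha\|T\psi_\alpha\|_2^2.
\]
Finally, $\|T\psi_\alpha\|_2$ is the distance from $f\psi_\alpha$ to $H$, and $c\psi_\alpha\in H$ for every $c\in\R$. \qed

\subsection{Estimates for the atoms}

From now on $0<h\le1$. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $(\M,g)$ and the filters involved. All estimates are expressed through the weight
\[
 w_h(x,y):=h^{-m}\bigl(1+d(x,y)/h\bigr)^{-m-3}.
\]

\paragraph{Classical facts.}
We use two theorems of spectral geometry.
\begin{itemize}
\item[(W)] \emph{Local Weyl law} \cite{Hor68}. Put $N_x(\Lambda):=\sum_{\lambda_k\le\Lambda}\phi_k(x)^2$. There is a constant $\kappa>0$ such that $\Lambda^{-m/2}N_x(\Lambda)\to\kappa$ as $\Lambda\to\infty$, uniformly in $x\in\M$.
\item[(F)] \emph{Finite propagation speed} (see \cite{CGT82}). The distribution kernel of $\cos(t\sqrt L)$ is supported in $\{(x,y):d(x,y)\le|t|\}$.
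\end{itemize}
By compactness, open and closed balls of radius $r\le1$ have measure $\asymp r^m$. Moreover, $\exp_x$ maps the set $\{v\in T_x\M:d(x,\exp_xv)=|v|\}$ onto $\M$, and its Jacobian is uniformly bounded on this set, where $|v|\le\diam\M$. The substitution $y=\exp_x(hv)$ therefore gives, for every Borel function $F\ge0$,
\begin{equation}\label{eq:polar}
 \int_\M F\bigl(y,d(x,y)\bigr)w_h(x,y)\dd\mu(y)
 \lesssim\int_{T_x\M}\frac{F\bigl(\exp_x(hv),h|v|\bigr)}{(1+|v|)^{m+3}}\dd v.
\end{equation}

\paragraph{Spectral multiplier estimates.}

\begin{lemma}\label{lem:kernel}
For every filter $u$, uniformly in $x,y\in\M$,
\begin{align}
 h^mW_{u,h}(x,x)&\longrightarrow\tau(u):=\frac{\kappa m}2\int_0^\infty u(t)\,t^{m/2-1}\dd t
 \qquad\text{as }h\to0,\label{eq:diagonal}\\
 |W_{u,h}(x,y)|&\lesssim w_h(x,y).\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
By (W) and monotonicity of $N_x$, we have $h^mN_x(t/h^2)\lesssim(1+t)^{m/2}$. For each $t>0$, this quantity tends to $\kappa t^{m/2}$ as $h\to0$, uniformly in $x$. If $q=u$ or $q(t)=(1+t)^{-m}$, then $(1+t)^{m/2}q'(t)$ is integrable, and Fubini's theorem gives
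\begin{equation}\label{eq:stieltjes}
 h^m\sum_kq(h^2\lambda_k)\phi_k(x)^2=-\int_0^\infty q'(t)\,h^mN_x(t/h^2)\dd t.
\end{equation}
For $q=u$, dominated convergence and an integration by parts yield \eqref{eq:diagonal}. For $q(t)=(1+t)^{-m}$, the right side of \eqref{eq:stieltjes} is bounded in $x$ and $h$. The series on the left then converges uniformly in $x$, since its tails are bounded by those of the integral. By Cauchy--Schwarz, any function $p:[0,\infty)\to\R$ therefore satisfies
\begin{equation}\label{eq:crude}
 |W_{p,h}(x,y)|\lesssim h^{-m}\sup_{t\ge0}(1+t)^m|p(t)|
\end{equation}
whenever the supremum is finite, with a constant independent of $p$, and the series \eqref{eq:W} for $W_{p,h}$ has a continuous sum. Taking $p=u$ proves \eqref{eq:decay} for $d(x,y)\le h$.

Now fix $x,y$ with $R:=d(x,y)/h>1$. Since $\xi\mapsto u(\xi^2)$ is an even Schwartz function, we have $u(\xi^2)=\int_\R\beta(t)\cos(t\xi)\dd t$ for a real Schwartz function $\beta$. Fix a smooth cutoff $\chi$ supported in $[-\frac12,\frac12]$ and equal to $1$ on $[-\frac14,\frac14]$, and define $p$ by
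\[
 p(\xi^2):=\int_\R\bigl(1-\chi(t/R)\bigr)\beta(t)\cos(t\xi)\dd t.
\]
By (F), the kernel of $(u-p)(h^2L)=\int\chi(t/R)\beta(t)\cos(th\sqrt L)\dd t$ is supported in $\{d\le Rh/2\}$. Integrating by parts $2m$ times gives
\[
 (1+\xi^2)^m|p(\xi^2)|\lesssim\sum_{\ell=0}^{2m}\int_{|t|\ge R/4}|\beta^{(\ell)}(t)|\dd t\lesssim R^{-m-3}.
\]
Thus $W_{u,h}(x,y)=W_{p,h}(x,y)$, and \eqref{eq:crude} proves \eqref{eq:decay}.
\end{proof}

\paragraph{The Gram matrix.}
The form $(u,\tilde u)\mapsto\tau(u\tilde u)$ is an inner product on filters, and $H_h$ depends on $\Ucal$ only through its span. We may therefore replace $\Ucal$ by an orthonormal basis $u_1,\ldots,u_b$ of that span, where $b\ge1$. We do so for the rest of the appendix.

If $\Zcal$ is $ah$-separated with $a\ge1$, the balls $B_i:=B(z_i,h/2)$ are disjoint. The volume bound and the triangle inequality give
\begin{equation}\label{eq:average}
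 \mu(B_i)\asymp h^m,\qquad
 w_h(x,z_i)\le(3/2)^{m+3}w_h(x,y)\quad(x\in\M,\ y\in B_i).
\end{equation}

\begin{lemma}\label{lem:gram}
There are $a_0\ge1$ and $0<h_1\le1$, depending only on $(\M,g)$ and $\Ucal$, such that the Gram matrix $G$ of the $bI$ atoms satisfies $G\succeq\frac12\Id$ whenever $a\ge a_0$, $h\le h_1$ and $\Zcal$ is $ah$-separated.
\end{lemma}

\begin{proof}
By Parseval's identity, $\langle\psi_{i,j},\psi_{i',j'}\rangle=h^mW_{u_ju_{j'},h}(z_i,z_{i'})$, and each product $u_ju_{j'}$ is a filter. Consider the sum of the absolute values of the entries in row $(i,j)$ of $G-\Id$. By \eqref{eq:diagonal}, the entries with $i'=i$ contribute at most $1/4$ if $h_1$ is small enough. By \eqref{eq:decay}, \eqref{eq:average} and \eqref{eq:polar}, the others contribute at most a constant times
\[
 \sum_{i'\ne i}h^mw_h(z_i,z_{i'})
 \lesssim\int_{d(z_i,y)\ge ah/2}w_h(z_i,y)\dd\mu(y)
 \lesssim\int_{|v|\ge a/2}\frac{\mathrm dv}{(1+|v|)^{m+3}}
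 \lesssim a^{-3}.
\]
This contribution is also at most $1/4$ if $a_0$ is large enough. By Gershgorin's theorem, every eigenvalue of $G$ is at least $1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Take $a_0,h_1$ from Lemma~\ref{lem:gram}, and let $a,h,\Zcal$ be as in the theorem. The balls of radius $ah/2$ about the centers are disjoint, and by maximality the closed balls of radius $ah\le1$ cover $\M$. Comparing volumes gives $I\asymp(ah)^{-m}$. The atoms are linearly independent by Lemma~\ref{lem:gram}, so
\begin{equation}\label{eq:rank}
 n_h=bI\asymp(ah)^{-m}.
\end{equation}

By \eqref{eq:decay}, $\psi_{i,j}(x)^2\lesssim h^mw_h(x,z_i)^2\le w_h(x,z_i)$. For $f\in L^2(\mu)$, apply Proposition~\ref{prop:riesz} with $\gamma=1/2$, and bound each infimum by the average over $c=f(y)$, $y\in B_i$. By \eqref{eq:average} and the disjointness of the $B_i$,
\begin{align}
 \var[\Sset_h(f)]
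 &\lesssim\sum_{i=1}^I\frac1{\mu(B_i)}\int_{B_i}\int_\M|f(x)-f(y)|^2w_h(x,z_i)\dd\mu(x)\dd\mu(y)\notag\\
 &\lesssim h^{-m}\Ecal_h(f),\label{eq:variance}
\end{align}
where
\[
 \Ecal_h(f):=\iint_{\M^2}|f(x)-f(y)|^2w_h(x,y)\dd\mu(x)\dd\mu(y).
\]
Since $|1-2s/m|\le1$, \eqref{eq:rank} gives $h^{2s-m}\asymp a^{m-2s}n_h^{1-2s/m}$ uniformly in $s$. It remains to check that $\Ecal_h(f)\lesssim h^{2s}[f]^2$ for each of the seminorms.

\paragraph{H\"older observables.}
By \eqref{eq:polar} and $|v|^{2s}\le(1+|v|)^2$,
\[
 \Ecal_h(f)\lesssim[f]_{C^{0,s}}^2\int_{\R^m}\frac{(h|v|)^{2s}}{(1+|v|)^{m+3}}\dd v\lesssim h^{2s}[f]_{C^{0,s}}^2.
\]

\paragraph{Sobolev observables.}
For $0<s<1$, the inequality $(1+t)^{-m-3}\le t^{-m-2s}$ gives $w_h(x,y)\le h^{2s}d(x,y)^{-m-2s}$. Hence $\Ecal_h(f)\le h^{2s}[f]_{H^s}^2$.

For $s=1$ we may assume that $f$ is smooth, because smooth functions are dense in $H^1(\M)$ and $\Ecal_h$ is continuous on $L^2(\mu)$. Using \eqref{eq:polar}, and then Cauchy--Schwarz along the geodesic $t\mapsto\exp_x(thv)$, we obtain
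\[
 \Ecal_h(f)\lesssim h^2\int_0^1\int_\M\int_{T_x\M}
 \bigl|\nabla f\bigl(\exp_x(thv)\bigr)\bigr|^2\frac{|v|^2}{(1+|v|)^{m+3}}\dd v\dd\mu(x)\dd t.
\]
The geodesic flow on $T\M$ preserves $|v|$ and, by Liouville's theorem, the measure $\mathrm dv\dd\mu(x)$. The integral over $(x,v)$ is therefore the same for every $t$ as for $t=0$, and
\[
 \Ecal_h(f)\lesssim h^2[f]_{H^1}^2\int_{\R^m}\frac{|v|^2}{(1+|v|)^{m+3}}\dd v\lesssim h^2[f]_{H^1}^2.
\]
Together with \eqref{eq:variance}, these bounds prove the theorem. \qed

\end{document}
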